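# Pathwise Equivalence of Observation and Action Delays in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sintes, Bušić and Zhu proved that Observation Delay (OD) and Action Delay (AD) give the same admissible policies and the same trajectory laws in a Decentralized Partially Observable Markov Decision Process (Dec-POMDP). We give a two-paragraph proof of their theorem that computes no trajectory probabilities. Wherever a delay of length $k$ is placed, the agent reads $k$ blanks followed by its observations, and its answers are executed in order. Runs that use the same random numbers are therefore identical. This one argument covers heterogeneous, mixed and simultaneous delays, continuous spaces and the infinite horizon.

**Keywords:** Dec-POMDP, Multi-Agent Reinforcement Learning, Delays, Coupling

## 1 Introduction

A controller can lag behind its environment because measurements reach it late, or because its commands are carried out late. In a team of robots or a networked system, the lag may also differ between agents. Methods designed for one kind of delay are often applied to the other, on the strength of the single-agent equivalence of Katsikopoulos and Engelbrecht (2003). Sintes, Bušić and Zhu (2026, Theorem 1) extended that equivalence to decentralized, partially observable systems. Under a consistent initialization, they give a bijection between AD and OD policies that preserves the law of the state–action–observation process.

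This note gives a simpler proof of their theorem under the same assumptions. We regard OD and AD as two cases of one system, with a queue on each side of every agent. Once the random numbers are fixed, this system obeys a deterministic recursion that involves only the sum of each agent's two queue lengths. The theorem follows, together with its extensions to mixed and simultaneous delays.

Section 2 credits earlier work and Section 3 recalls the model. Section 4 contains the proof, and Section 5 compares it with the original one.

## 2 Related Work

Katsikopoulos and Engelbrecht (2003) relate OD and AD for one fully observed agent by augmenting the state with recent actions. Chen et al. (2020) justify such an augmentation for Markov games with AD, and appeal to the single-agent result for OD. Bouteiller et al. (2021) allow both delays at once and work with their total.

The closest work is Sintes et al. (2026), which contains the only proof we know of the theorem in this generality. The statement, the four assumptions, and the extensions to mixed and simultaneous delays are theirs. So is the insight that both regimes base each action on the same history.

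Our proof applies familiar ideas from other fields. Kahn (1974) showed that the streams produced by deterministic processes communicating through first-in first-out (FIFO) queues do not depend on timing. Moving a delay from the input of a component to its output is the retiming of Leiserson and Saxe (1991). Drawing all randomness in advance is the method of common random numbers, used for POMDPs by Ng and Jordan (2000). We borrow these viewpoints, but use no theorem from any of these papers.

## 3 Background

### 3.1 Cooperative Multi-Agent Systems

A Dec-POMDP has agents $i=1,\dots,n$, a state space $\mathcal S$, local action spaces $\mathcal A_i$ and local observation spaces $\Omega_i$. Executing the joint action $\mathbf a_t=(a_{i,t})_i$ in state $s_t$ gives a reward $R(s_t,\mathbf a_t)$, followed by a new state and joint observation:

$$
s_{t+1}\sim P(\cdot\mid s_t,\mathbf a_t),\qquad \mathbf o_{t+1}\sim O(\cdot\mid s_{t+1},\mathbf a_t). \tag{1}
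$$

The agents start with some information $\mathcal I_0$. The triple $(\mathcal I_0,s_0,\mathbf o_0)$ may have any joint law, so $\mathcal I_0$ may be empty or may contain the first observation. Spaces are standard Borel (for example finite, countable or Euclidean), and all maps and kernels are measurable.

### 3.2 Modeling Delays

Agent $i$ has an observation delay $p_i\ge0$ and an action delay $q_i\ge0$, both integers. It receives $o_{i,t}$ at step $t+p_i$, and an action it chooses at step $t$ is executed at step $t+q_i$. We call $(\mathbf p,\mathbf q)$ the *regime*. For a delay vector $\mathbf k=(k_1,\dots,k_n)$:

- **OD** is the regime $(\mathbf k,\mathbf 0)$;
- **AD** is the regime $(\mathbf 0,\mathbf k)$.

Throughout, $a_{i,t}$ is the action *executed* at step $t$. We write $x_{0:m}=(x_0,\dots,x_m)$, which is empty when $m<0$.

## 4 Formal Equivalence of the Delay Regimes

### 4.1 Definitions and Notation

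**Definition 1 (Call).** An agent's *memory* consists of $\mathcal I_0$, the list of observations it has received and the list of actions it has chosen. A *call* hands the agent either an observation, which it records, or a blank $\bot$, which it ignores. The agent then chooses an action, records it, and returns it as its *answer*.

**Definition 2 (Step).** Agent $i$ sits between an observation queue of length $p_i$ and an action queue of length $q_i$. Step $t=0,1,\dots$ proceeds as follows.

1. For each $i$, the observation $o_{i,t}$ enters the observation queue, and the agent is called on the entry that leaves.
2. Its answer enters the action queue, and the entry that leaves is $a_{i,t}$.
3. The environment moves according to (1).

A queue of length zero passes its input straight through.

**Definition 3 (Admissible Policies).** In a given regime, let $\mathcal H_i$ be the set of memories from which agent $i$ has to choose, as $\mathcal I_0$, the observations and the actions range over their spaces. A *local policy* is a probability kernel $\pi_i$ from $\mathcal H_i$ to $\mathcal A_i$. The set of joint policies $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ is denoted by $\Pi(\mathbf p,\mathbf q)$. Thus $\Pi_{OD}(\mathbf k)=\Pi(\mathbf k,\mathbf 0)$ and $\Pi_{AD}(\mathbf k)=\Pi(\mathbf 0,\mathbf k)$.

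### 4.2 Information and Initialization

We restate the assumptions of Sintes et al. (2026) in this notation, keeping their numbering.

**Assumption 1 (FIFO Queues).** Entries leave a queue in the order in which they entered. Every action in $\mathcal A_i$ can be executed in every state.

**Assumption 2 (Decentralized Execution).** Given everything generated before it, an answer of agent $i$ has law $\pi_i(\cdot\mid h)$, where $h$ is the agent's current memory.

**Assumption 3 (No Leakage).** Given everything generated before it, including the contents of the queues, each draw of the environment has the law stated in (1).

For the state, this is the Markov property of the Dec-POMDP. For the observation, it says that private memories and pending actions cannot be seen.

**Assumption 4 (Consistent Initialization).** The law of $(\mathcal I_0,s_0,\mathbf o_0)$ is the same in every regime. The observation queue of agent $i$ starts with $p_i$ blanks. Its action queue is filled before step $0$ with its answers to $q_i$ calls on a blank (the *warm start*).

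Under OD, the agent thus plays its first $k_i$ actions knowing only $\mathcal I_0$ and its earlier choices. Under AD, it fills its buffer from that same information.

### 4.3 Main Result

The only tool we need is inverse transform sampling. Every kernel $K$ into a standard Borel space $Y$ has a measurable *sampler* $\widehat K$, meaning that $\widehat K(x,U)$ has law $K(\cdot\mid x)$ when $U$ is uniform on $(0,1)$. Indeed, view $Y$ as a Borel subset of $[0,1]$ and put

$$
\widehat K(x,u)=\min\{y\in[0,1]:K([0,y]\mid x)\ge u\}.
$$

Then $\widehat K(x,u)\le y$ if and only if $u\le K([0,y]\mid x)$, which gives both measurability and the law. Values outside $Y$ have probability zero and are replaced by a fixed point of $Y$.

**Theorem 1 (Equivalence under Heterogeneous Delays).** *Let Assumptions 1–4 hold and fix $\mathbf k$. All regimes with $\mathbf p+\mathbf q=\mathbf k$ have the same admissible joint policies, and each such policy induces the same law of $(s_t,\mathbf a_t,\mathbf o_t)_{t\ge0}$ in all of them.*

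*In particular, the identity is a bijection $\Phi:\Pi_{AD}(\mathbf k)\to\Pi_{OD}(\mathbf k)$ that preserves the law of the whole trajectory, and hence its law up to every finite horizon.*

**Proof.** Number the calls of agent $i$ from $0$, warm start included. By Assumptions 1 and 4, its successive inputs are

$$
\underbrace{\bot,\dots,\bot}_{q_i\text{ from the warm start}},\quad \underbrace{\bot,\dots,\bot}_{p_i\text{ from the queue}},\quad o_{i,0},\ o_{i,1},\ \dots
$$

Its answers are the only entries of the action queue and leave it in order, so they are $a_{i,0},a_{i,1},\dots$. Hence call $t$ chooses $a_{i,t}$ from the memory $(\mathcal I_0,\,o_{i,0:t-k_i},\,a_{i,0:t-1})$. The sets $\mathcal H_i$, and so the admissible policies, depend only on $\mathbf k$.

Fix $\boldsymbol\pi$. Draw $(\mathcal I_0,s_0,\mathbf o_0)$ and, independently of it, independent uniform numbers $U_{i,t},V_t,W_t$. Run every regime on these same data, using $U_{i,t}$ for call $t$ of agent $i$ and $V_t,W_t$ for the two draws in (1). Within a run the numbers are used once each, in a fixed order. Each is therefore independent of everything generated before its use, so the run has the law prescribed by Assumptions 2 and 3. By the first paragraph, every run satisfies

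$$
\begin{aligned}
a_{i,t}&=\widehat\pi_i\big(\mathcal I_0,\,o_{i,0:t-k_i},\,a_{i,0:t-1},\,U_{i,t}\big),\\
s_{t+1}&=\widehat P(s_t,\mathbf a_t,V_t),\\
\mathbf o_{t+1}&=\widehat O(s_{t+1},\mathbf a_t,W_t).
\end{aligned}\tag{2}
$$

These equations determine the trajectory step by step from the common data, and they involve the regime only through $\mathbf k$. So all the runs have the same trajectory. $\square$

The table illustrates the proof for one agent with $k=2$. Only the moment of each call changes with the regime, and that moment does not appear in (2).

| Call number | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Input | $\bot$ | $\bot$ | $o_0$ | $o_1$ |
| Random number | $U_0$ | $U_1$ | $U_2$ | $U_3$ |
| Answer | $a_0$ | $a_1$ | $a_2$ | $a_3$ |
| Moment under OD | step 0 | step 1 | step 2 | step 3 |
| Moment when $p=q=1$ | warm start | step 0 | step 1 | step 2 |
| Moment under AD | warm start | warm start | step 0 | step 1 |

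**Corollary 1 (Optimal Values).** *Let the return be any measurable function of the trajectory whose expectation is defined under every policy. Then the value of each policy, the supremum of these values and the set of optimal policies depend only on $\mathbf p+\mathbf q$. If each agent has its own return, the same holds for the set of Nash equilibria.*

**Proof.** All of these are determined by the local policy sets and the trajectory laws. $\square$

### 4.4 Mixed Delay Configurations

Corollaries 2 and 3 of Sintes et al. (2026) are cases of Theorem 1. When some agents have OD and the others AD, take $(p_i,q_i)=(k_i,0)$ or $(0,k_i)$ accordingly. When agents have both delays, leave $p_i$ and $q_i$ arbitrary. Either way, the system is equivalent to pure OD with delay vector $\mathbf p+\mathbf q$.

## 5 Discussion

The original proof identifies an agent's information in two lemmas, one for each regime, and builds the bijection from them. It then writes the probability of a finite trajectory as a product, compares the environment and policy factors, and concludes by induction. Mixed and simultaneous delays receive two further arguments.

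Here, one listing of the agent's inputs and answers replaces both lemmas and both further arguments. The main saving is that the product formula is no longer needed. That formula lists actions in the order of execution, whereas under AD the action $a_{i,t}$ is drawn $k_i$ steps earlier. The formula is correct, but deriving it for the buffered system takes a step that the original leaves implicit: one must apply the chain rule in the order of sampling, sum out the actions still waiting in the buffers, and regroup the factors.

Attaching a random number to each call avoids that step, since independent numbers can be used in any fixed order. The only cost is inverse transform sampling. The conclusion is also stronger, because the coupled trajectories are equal at all times. Neither densities nor a passage from finite to infinite horizon is required.

Like the original theorem, the result concerns constant integer delays, fixed policies and a warm start. It makes no claim about the differences in learning behavior that Sintes et al. (2026) observe experimentally.

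## 6 Conclusion

Moving a delay from an agent's input to its output changes when the agent is called. It leaves unchanged what the agent reads and when its answers are executed. With common random numbers, this makes the OD and AD trajectories identical, which proves the equivalence theorem in full.
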